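\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

{\noindent\LARGE On the complexity of densely connected networks of logistic
neurons: recurrent inputs count twice\par}

\bigskip
{\noindent\footnotesize{\bf Keywords:} model complexity, kinetic Ising model,
logistic regression, Minimum Description Length, Jeffreys prior}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
The geometric complexity of a model is the logarithm of its Fisher volume. For a
logistic regression it depends on the distribution of the inputs
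\citep{bulso2019}. We study it for kinetic Ising networks, where $N$ logistic
neurons supply each other's inputs, so that this distribution is itself a
function of the parameters. We assume parallel updates, a bias and a
self-coupling on every neuron, and no bound on the weights. Let neuron $i$ have
$k_i$ inputs, $r_i$ of which lie in its own strongly connected component, and let
$\kappa=\lceil N^{5/6}\rceil$. We prove that the complexity is
$\frac12\sum_i k_i(k_i+r_i)+O(N^{17/6})$ bits whenever every strongly connected
component with more than $\kappa$ neurons is $\kappa$-connected. The condition
holds for all acyclic graphs and for almost all directed graphs, and the formula
gives the leading term when the graph is dense. The fully connected network has
complexity $N^3+O(N^2\log^4N)$ bits, whereas no fixed input distribution gives
more than $N^3/2+O(N^2)$. The proof constructs networks that search for the
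patterns most informative about their own weights and then dwell on them. It
follows that the geometric penalty of a network cannot be assigned neuron by
neuron, even to leading order.

\section{Introduction}

A common way to analyse the activity of a neural population is to regress the
present state of each neuron on the previous state of the others. With binary
states and a logistic link, this defines the kinetic Ising model
\citep{roudi2011}. Reconstructing the network is then a choice among wiring
diagrams, and making that choice requires a measure of how complex each diagram
is.

Bayesian model selection with Jeffreys prior and the Minimum Description Length
principle lead to the same measure \citep{rissanen1996,balasubramanian1997}.
After the term that counts parameters, the penalty is the logarithm of the volume
of the model in the Fisher metric. \citet{bulso2019} studied this volume for one
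logistic unit with binary inputs. They showed that it depends strongly on the
input distribution, and found it to be small when that distribution is localised
on a few patterns. One of their motivations was that such units are the
components of network models.

In a network, however, the input distribution is the stationary law of the
dynamics, and it changes with the weights. There is no general formula for it.
Large weights make a neuron sensitive to fine differences between its inputs, but
they can also trap the network in a few states where that sensitivity never
shows. It is therefore not evident whether feedback raises or lowers the
complexity.

Earlier results on logistic models concern inputs that are given in advance.
\citet{dowty2014} proved that the Fisher volume is finite and bounded it for
every design. The minimax regret for a given design has been studied
asymptotically \citep{jacquet2021,drmota2026} and at finite sample size
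\citep{qian2024,chardon2026}. For Markov sources, the Jeffreys integral has been
studied for the unconstrained family \citep{jacquet2004,takeuchi2013}, and
\citet{beretta2018} computed the complexity of small equilibrium spin models. The
result closest to ours in form is that of \citet{baldi2018}, who deduced from the
count of threshold functions \citep{zuev1989} that a fully connected threshold
network can implement $2^{(1+o(1))N^3}$ transition maps. That count takes no
account of how often a state is visited. It therefore treats feedforward and
recurrent inputs alike, while the Fisher volume turns out to separate them.

In this paper we determine the leading term of the complexity for dense wiring
diagrams whose large strongly connected components are well connected. Updates
are parallel, weights are unrestricted, and every neuron has a bias and a
self-coupling. Each parameter of a neuron then costs half a bit for every
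feedforward input of that neuron, and one bit for every recurrent input. The upper
bound adapts the Cauchy--Binet argument of \citet{dowty2014} and
\citet{bulso2019}. The main work is the lower bound, which requires control of the
stationary law on a set of parameters whose volume has the right exponential
order.

Section \ref{sec:complexity} defines the model, states the theorem, proves the
upper bound and describes the networks that carry the volume. Section
\ref{sec:selection} gives consequences for model selection. The lower bound is
proved in Appendices \ref{app:construction}--\ref{app:volume}.

\section{The complexity of networks of logistic neurons}\label{sec:complexity}

Let $G$ be a directed graph without loops on $N\ge2$ neurons. We write
$\partial i$ for the set of inputs (in-neighbours) of neuron $i$, and
$k_i=|\partial i|$. The state $x\in\{0,1\}^N$ evolves according to
\begin{equation}\label{eq:model}
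p_\theta(x'|x)=\prod_{i=1}^N\frac{e^{x'_ih_i(x)}}{1+e^{h_i(x)}},\qquad
h_i(x)=b_i+w_{ii}x_i+\sum_{j\in\partial i}w_{ij}x_j .
\end{equation}
Neuron $i$ has $d_i=k_i+2$ parameters, collected in $\theta_i\in\mathbb R^{d_i}$,
and $d=\sum_id_i$. Its field is $h_i=\theta_i\cdot s$, where
$s=(1,x_i,x_{\partial i})$ is its \emph{local vector}. It fires with probability
$\sigma(h_i)$, where $\sigma(h)=1/(1+e^{-h})$. Using $\pm1$ spins instead is a
linear reparametrization and does not change the complexity.

All transitions have positive probability, so there is a unique stationary law
$\nu_\theta$. We use the same symbol for its marginals. The Fisher information
per time step, $F(\theta)$, is block diagonal with blocks
\begin{equation}\label{eq:fisher}
F_i(\theta)=\sum_s\nu_\theta(s)\,\sigma'(\theta_i\cdot s)\,ss^\top ,
\end{equation}
where $s$ runs over the local vectors of neuron $i$. The \emph{complexity} of the
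wiring diagram is
\begin{equation}\label{eq:complexity}
C(G)=\log\int_{\mathbb R^d}d\theta\,\prod_{i=1}^N\sqrt{\det F_i(\theta)} .
\end{equation}
Logarithms are natural unless a base is shown, and the constants in $O(\cdot)$
are absolute.

If $\nu_\theta$ were replaced by a fixed distribution, equation
\ref{eq:complexity} would split into $N$ complexities of the kind studied by
\citet{bulso2019}. Here every factor can depend on all the parameters.

\subsection{A worked example: $N=1$}

A single neuron is a two-state chain. Let $a$ and $b$ be the probabilities of the
transitions $0\to1$ and $1\to0$. The stationary probabilities are $b/(a+b)$ and
$a/(a+b)$, so that
\[
e^C=\int_0^1\!\!\int_0^1\frac{\sqrt{ab}}{a+b}\,
\frac{da\,db}{\sqrt{a(1-a)b(1-b)}}
=4\int_0^1\!\!\int_0^1\frac{du\,dv}{2-u^2-v^2}\approx3.66 .
\]
This classical integral is four times Catalan's constant
\citep[see][]{jacquet2004}. If the input were an independent fair bit, the factor
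$\sqrt{ab}/(a+b)$ would be replaced by $1/2$, giving $\pi^2/2\approx4.93$. In
this example feedback lowers the complexity. In large, well connected networks it
has the opposite effect.

\subsection{Bounds on geometric complexity}

An input $j\in\partial i$ is \emph{recurrent} if $G$ has a directed path from $i$
back to $j$, and \emph{feedforward} otherwise. Let $r_i$ be the number of
recurrent inputs of $i$, and put
\begin{equation}\label{eq:psi}
\Psi(G)=\frac{\log2}{2}\sum_{i=1}^Nk_i(k_i+r_i).
\end{equation}
For an integer $\kappa$, a set of neurons is \emph{$\kappa$-connected} if it has
more than $\kappa$ elements and the graph it induces stays strongly connected
whenever fewer than $\kappa$ of them are deleted.

\begin{theorem}\label{thm:main}
Let $\kappa_0=\lceil N^{5/6}\rceil$.
\begin{enumerate}
\item[(a)] For every $G$,
\[
\frac{\log2}{2}\sum_ik_i^2-O(N^{17/6})\le C(G)\le\Psi(G)+O(N^2).
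\]
\item[(b)] If every strongly connected component with more than $\kappa_0$
neurons is $\kappa_0$-connected, then
\[
C(G)=\Psi(G)+O(N^{17/6}).
\]
\item[(c)] If $G$ itself is $\kappa$-connected for some $\kappa\ge\kappa_0$, then
\[
C(G)=(\log2)\sum_ik_i^2+O\big(N^2(N/\kappa)^4\log^4N\big).
\]
In particular, the fully connected network has $C=N^3\log2+O(N^2\log^4N)$.
\end{enumerate}
\end{theorem}

Part (b) covers every acyclic graph, and every acyclic arrangement of fully
connected modules. Part (c) covers, with probability tending to one, a random
graph in which each edge is present with a fixed probability $c>0$. Indeed, every
ordered pair of neurons is then joined by at least $c^2N/2$ paths of length two.
Such a graph has $C(G)=(c^2\log2+o(1))N^3$.

We first prove the upper bound. By the Cauchy--Binet formula,
\begin{equation}\label{eq:CB}
\det F_i=\sum_{\mathcal B}(\det X_{\mathcal B})^2
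\prod_{s\in\mathcal B}\nu_\theta(s)\,\sigma'(\theta_i\cdot s),
\end{equation}
where $\mathcal B$ runs over the bases of $\mathbb R^{d_i}$ made of local vectors,
and $X_{\mathcal B}$ has these vectors as rows. Suppose that
$\nu_\theta(s)\le\mu(s)$, where $\mu$ does not depend on $\theta_i$, and let
$F_i^\mu$ be the matrix \ref{eq:fisher} with $\mu$ in place of $\nu_\theta$. Then
$\det F_i\le\det F_i^\mu$. We bound the square root of the sum by the sum of the
square roots, and use the fields $\theta_i\cdot s$, $s\in\mathcal B$, as
integration variables in each term. Since $\int\sqrt{\sigma'(h)}\,dh=\pi$, this
gives
\begin{equation}\label{eq:single}
\int d\theta_i\sqrt{\det F_i^\mu}\le
\frac{1}{d_i!}\Big(\pi\sum_s\sqrt{\mu(s)}\Big)^{d_i}.
\end{equation}

Now order the strongly connected components so that edges between them point
forward. The components that precede the one containing $i$ evolve autonomously.
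The stationary law of the feedforward inputs of $i$ therefore depends only on
their parameters. Let $\mu(s)$ be the probability of the feedforward part of $s$.
The Cauchy--Schwarz inequality gives
$\sum_s\sqrt{\mu(s)}\le2^{r_i+1}2^{(k_i-r_i)/2}$. Integrating over the components
from last to first, we obtain
\[
e^{C(G)}\le\prod_i\frac{(2\pi)^{d_i}}{d_i!}\,2^{d_i(k_i+r_i)/2},
\]
which is the upper bound in (a). If $\nu_\theta$ is replaced by any fixed
distribution, the same calculation bounds the complexity by
$\frac{\log2}{2}\sum_ik_i^2+O(N^2)$. This is half of the leading term in (c).

All the lower bounds come from one statement.

\begin{proposition}\label{prop:lower}
Let $\kappa_0\le\kappa\le N$ and $\Gamma=(N/\kappa)^2\log^2N$. Take any family,
possibly empty, of disjoint $\kappa$-connected sets of neurons, called blocks.
Let $r_i'$ be the number of inputs of $i$ in its own block, with $r_i'=0$ if $i$
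is in no block. Then
\[
C(G)\ge\frac{\log2}{2}\sum_ik_i(k_i+r'_i)
-O\Big(N^2\Gamma^2+N\sum_{i:\,k_i<\kappa}k_i\Big).
\]
\end{proposition}

For $\kappa=\kappa_0$ the error is $O(N^{17/6})$, and the empty family gives (a).
For (b), take as blocks the components with more than $\kappa_0$ neurons. The
other components contribute at most $N^2\kappa_0$ to $\sum_ik_ir_i$. For (c), take
the whole network as one block and note that every $k_i$ is at least $\kappa$.

The idea behind the proposition is as follows. Call an input pattern \emph{soft}
for a neuron if the field there is moderate, so that the response is random. A
neuron with $k$ inputs and very large weights can be made soft on about $k$
prescribed patterns and almost deterministic on all the others. There are about
$2^{k^2}$ ways to prescribe them, as in the argument of \citet{zuev1989}. By
equation \ref{eq:CB}, each choice is weighted by the product of $\sqrt{\nu(s)}$
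over its soft patterns. With uniform inputs that product is about $2^{-k^2/2}$.

Feedback can remove this loss. We set aside a few neurons to act as a controller.
It randomises the inputs of a neuron, tests whether the response is soft, and if
so holds those inputs in place. The network thus carries out a crude locally
optimal experimental design, in the sense of \citet{chernoff1953}, on itself. The
controller does not store the soft patterns, so one controller serves all the
choices. It can hold only those inputs that the outcome of the test can reach,
which is why $r_i$ appears in equation \ref{eq:psi}.

Two further difficulties are dealt with in the appendices. Almost every neuron
must serve both as a unit under test and as a freely settable input to the others.
Also, a reliable controller is nearly deterministic, so we must show that the
Fisher information lost in operating it is negligible on the scale $N^3$.

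\subsection{Regularized models and typical networks}

Because the bounds match, they also tell us where the volume lies.

\begin{corollary}\label{cor:typical}
There is a constant $A$ such that the following holds for all large $N$. Draw a
fully connected network from Jeffreys prior. With probability at least
$1-e^{-N^2}$,
\[
\max_x\nu_\theta(x)\ge e^{-A\log^4N}\qquad\text{and}\qquad
\|\theta\|_\infty\ge2^Ne^{-A\log^4N}.
\]
\end{corollary}

\begin{proof}
Here $d=N(N+1)$, and the total volume is at least $(2^Ne^{-O(\log^4N)})^d$. By
equation \ref{eq:single} with $\mu\equiv\eta$, the networks with
$\max_x\nu_\theta(x)\le\eta$ have volume at most $(\pi2^N\sqrt\eta)^d$. The
diagonal entries of $F$ are at most $1/4$. By Hadamard's inequality, the box
$\|\theta\|_\infty\le\Theta$ therefore has Fisher volume at most $\Theta^d$.
Comparing these volumes with the total proves both claims.
\end{proof}

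Almost all of the volume thus belongs to networks that visit some pattern
exponentially more often than the uniform law would. Localisation lowers the
complexity when the favoured patterns are fixed in advance, but here they move
with the parameters. The proof also shows that a polynomial bound on the weights
reduces the complexity to at most $O(N^2\log N)$.

\section{Model selection}\label{sec:selection}

\subsection{The stochastic complexity of a long recording}

Fix an initial state and let
$S_T(G)=\sum_y\sup_\theta p_\theta(y)$, where $y$ runs over the trajectories of
length $T$. The exact Minimum Description Length penalty is $\log S_T(G)$
\citep{shtarkov1987}. Its usual approximation is
$\frac d2\log\frac{T}{2\pi}+C(G)$. That approximation needs justification here,
because the parameter space is not compact and mixing times are unbounded.

\begin{proposition}\label{prop:shtarkov}
For every $G$, every initial state and every $T\ge1$,
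\[
\log S_T(G)\le\frac d2\log\frac{T}{2\pi}+(\log2)\sum_ik_i^2+O(N^2).
\]
Moreover,
$\liminf_{T\to\infty}\big[\log S_T(G)-\frac d2\log\frac T{2\pi}\big]\ge C(G)$.
Under the assumption of Theorem \ref{thm:main}(c), both the lower and the upper
limit of this bracket therefore satisfy the estimate given there for $C(G)$.
\end{proposition}

\begin{proof}
Write $\psi(h)=\log(1+e^h)=\max_a[ah+H(a)]$, where $H$ is the binary entropy. Let
$m=\lceil\sqrt T\rceil$. Define $\tilde\psi$ by restricting $a$ to the numbers
$(j/m)^2\le1/2$, $j=0,1,\dots$, and to one minus these numbers. There are at most
$2m$ such values. Rounding $\sigma(h)$ towards the nearer end of $[0,1]$ gives a
value $a$ whose relative entropy from $\sigma(h)$ is at most
$(a-\sigma(h))^2/\sigma'(h)\le8/m^2$. Hence
$\tilde\psi\le\psi\le\tilde\psi+8/T$.

Replace $\psi$ by $\tilde\psi$ in the log-likelihood of neuron $i$. This
increases it by at most $8$. The new function is bounded above. It is affine on
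each cell cut out by the hyperplanes $\theta_i\cdot s=z$, where $s$ is any local
vector and $z$ is a breakpoint of $\tilde\psi$. No cell contains a line, so the
maximum is attained at a vertex. The vertices do not depend on the trajectory, and
there are at most $(2^{k_i+2}m)^{d_i}$ of them. Consequently
$S_T\le\prod_ie^8(2^{k_i+2}m)^{d_i}$, which is the first claim.

For the second, we use the asymptotic normality of the maximum likelihood
estimator $\hat\theta$ for a smooth, identifiable family of positive finite Markov
chains: $\sqrt T(\hat\theta-\theta)$ converges in law to
$\mathcal N(0,F(\theta)^{-1})$ \citep{billingsley1961}. Set $\hat\theta=0$ when
the maximum is not uniquely attained. For $\lambda>0$, let $g_y$ be the Gaussian
density with mean $\hat\theta(y)$ and covariance
$\lambda(TF(\hat\theta(y)))^{-1}$. Then
$S_T\ge\int d\theta\sum_yp_\theta(y)g_y(\theta)$. Fatou's lemma gives
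$\liminf T^{-d/2}S_T\ge(2\pi(1+\lambda))^{-d/2}e^{C(G)}$, and we let
$\lambda\to0$.
\end{proof}

\subsection{The penalty is not a sum over neurons}

The likelihood \ref{eq:model} factorizes, so it is natural to select the inputs of
each neuron separately. The geometric penalty does not factorize in this way. Take
two populations of $n$ neurons, with no edges inside either. Let $G_0$ have no
edges, let $G_\to$ and $G_\leftarrow$ have all the edges in one direction, and let
$G_\leftrightarrow$ have all the edges in both. Theorem \ref{thm:main}(b) gives
\[
C(G_\leftrightarrow)+C(G_0)-C(G_\to)-C(G_\leftarrow)=n^3\log2+O(n^{17/6}).
\]
For any penalty of the form $\sum_ic_i(\partial i)$, the left-hand side would be
zero.

The acyclic case also bears on the estimate $e^C\approx\pi^n/n$ for the largest
complexity of a unit with $n$ inputs, which \citet{bulso2019} obtained from
simulations at small $n$. It cannot persist for large $n$. Used in place of
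equation \ref{eq:single}, it would give $C(G_\to)=O(n^2)$, whereas
$C(G_\to)\sim\frac12n^3\log2$.

\section{Conclusions}

For dense kinetic Ising networks with well connected components, the dependence of
the complexity on the input distribution reduces to a rule that can be read from
the wiring diagram. Each parameter of a neuron costs half a bit per feedforward
input and one bit per recurrent input. The extra half bit arises because a
recurrent network can steer its activity towards the patterns that reveal its
weights.

The result concerns the unrestricted model. In the fully connected case its volume
is carried by exponentially large weights. For short recordings $C(G)$ is not a
good approximation to the code length, since $\log S_T\le NT\log2$ always. The
theorem describes what Jeffreys prior charges for a wiring diagram, and Corollary
\ref{cor:typical} is a reason for caution in applying that prior to neural data.

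We do not know how far the connectivity assumption can be weakened. The error
terms exceed the main term for sparse graphs, and our construction uses both the
self-couplings and the parallel update. Networks with hidden neurons also remain to
be studied.

\appendix

\section{Networks that probe themselves}\label{app:construction}

We work under the assumptions of Proposition \ref{prop:lower} and may take $N$
large. Put
\[
\Lambda=3N,\qquad q=\lceil\log_2N\rceil+1,\qquad p=N^{-3},\qquad W=N^2p^{-q}.
\]
Then $p^q$ decays faster than any power of $N$, $W=e^{O(\log^2N)}$, and
$\log^2N\le\Gamma\le N^{1/3}\log^2N$.

We describe a family of \emph{reference networks} on $G$ by giving their fields.
Couplings that are not mentioned are zero. In the \emph{ideal dynamics} of a
reference network, a neuron with field $h$ fires with probability $\sigma(h)$ if
$|h|<\Lambda$, and follows the sign of $h$ otherwise. Statements about behaviour
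in this appendix refer to the ideal dynamics.

There are three kinds of neurons.
\begin{itemize}
\item The \emph{control} neurons form a set $K$, chosen below, with
$|K|=O(\Gamma)$. In particular, fewer than $\kappa/2$ neurons are in use at every
stage of its selection.
\item A neuron outside $K$ with $k_i<\kappa$ is \emph{drifting}. Its field is
$(1-2x_i)\logit(p^q)$, so it flips independently with probability $p^q$ per step.
Blocks contain no drifting neurons.
\item All other neurons are \emph{working}. The \emph{data inputs} of a working
neuron $i$ are its inputs outside $K$. Let $n_i$ be their number, and let $f_i$ be
the number of them that do not share a block with $i$.
\end{itemize}
Thus $n_i=k_i-O(\Gamma)$ and $f_i\le k_i-r_i'$.

\subsection{Working neurons}

Suppose we are given at most $N$ subsets of a set $V$ of neurons, each of size at
least $\kappa$. Keep each unused element of $V$ with probability
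$c\log N/\kappa$, for a large constant $c$. By Chernoff's bound, some outcome is a
pool of $O(|V|\log N/\kappa)$ neurons that meets every subset in at least $4q$
elements.

Every neuron of a block has at least $\kappa$ in-neighbours and $\kappa$
out-neighbours in that block. We can therefore choose three disjoint pools of
control neurons in each block. The \emph{address lines} and the \emph{probe lines}
each contain $4q$ in-neighbours of every neuron of the block. The \emph{readers}
contain an out-neighbour of every neuron of the block. Taking $V$ to be the whole
network, we also choose a pool of address lines and a pool of probe lines for the
neurons that have $k_i\ge\kappa$ and lie in no block.

A line is \emph{free} when its field is $\logit p$, so that it fires independently
with probability $p$ at each step. The lines of the last two pools are always
free.

Give each working neuron $i$ two disjoint sets $A_i,Z_i$ of $q$ address lines, and
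one probe line $e_i$. All of them are inputs of $i$ from its own pools. Since
$\binom{2q}{q}\ge2N$, a greedy choice makes all the sets $A_i,Z_i$ distinct. Let
$\omega$ be the set of active lines, and let $\xi\in\{0,1\}^{n_i}$ be the state of
the data inputs. The field of neuron $i$ is
\begin{align}
h_i&=u_i(\xi)+\big(\Lambda+\max|u_i|\big)\beta_i,\label{eq:working}\\
\beta_i&=2\big(|\omega\cap A_i|-q\big)+\mathbf 1\{e_i\notin\omega\}
+(6q-2)x_i-4|\omega\cap Z_i|,\nonumber
\end{align}
where $u_i$ is an affine function specified in Section \ref{app:soft}. If the
integer $\beta_i$ is not zero, the neuron follows its sign. Say that $\omega$
\emph{touches} $i$ if it contains $A_i$ or $Z_i$. Substitution gives four rules.
\begin{itemize}
\item \emph{Hold.} If $i$ is not touched, it keeps its state.
\item \emph{Erase.} If $Z_i\subseteq\omega$ and $A_i\cap\omega=\emptyset$, it
becomes $0$.
\item \emph{Write.} If $A_i\subseteq\omega$, $Z_i\cap\omega=\emptyset$ and
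$e_i\notin\omega$, it becomes $1$.
\item \emph{Evaluate.} If $A_i\subseteq\omega$, $Z_i\cap\omega=\emptyset$ and
$e_i\in\omega$, it stays at $1$ when $x_i=1$. When $x_i=0$ we have $\beta_i=0$,
and its field is $u_i(\xi)$.
\end{itemize}

\subsection{The controller of a block}

Each block has a clocked Boolean circuit of AND and NOT gates. The circuit has
constant inputs, called its \emph{setting}, and a memory that is updated once per
\emph{round}. It also has one random bit, redrawn in each round, which equals $1$
with probability $\varepsilon=4^{-N}$.

For each line in the pools of the block, the memory holds two command bits. The
field of the line is
\[
-\Lambda+(\Lambda+\logit p)\,y_{\rm free}+2\Lambda\,y_{\rm on},
\]
so the line can be made off, free or on. Assign each working neuron of the block
to one reader among its out-neighbours. A reader with assigned set $R$ has field
\[
\Lambda\Big(2\sum_{j\in R}x_j-2v-1\Big),
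\]
where its threshold $v$ is given in binary by $q$ bits of the setting. It fires
exactly when the sum exceeds $v$.

Besides the thresholds, the setting contains a \emph{rest} bit, indicator bits for
two sets $A,Z$ of address lines and for a probe line $e$, and two integers
$M_-,M_+\in[0,N^4]$. If the rest bit is $1$, the controller keeps all its lines
free. Otherwise it repeats the following \emph{attempt}, which uses one memory bit
as a flag.
\begin{enumerate}
\item \emph{Shuffle.} For $W+1$ rounds, its lines are free if the flag is down and
off if the flag is up. They are then off for one round.
\item \emph{Test.} It performs $N$ tests, each consisting of $N^4$ probes. A probe
takes four rounds, in which the lines switched on are $Z\cup\{e\}$, $\{e\}$,
$A\cup\{e\}$ and $\{e\}$. The probe succeeds if some reader is active at the end
of the fourth round. A test is passed if its number of successes lies in
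$[M_-,M_+]$.
\item \emph{Decide.} The lines are off for two rounds, between which the flag is
updated. If it is down and all tests were passed, it is raised. If it is up, it is
lowered with probability $\varepsilon$.
\end{enumerate}

The rounds of an attempt are tracked by a counter that depends on nothing else.
This counter returns to zero from its last value and from any larger value. All
other memory except the flag is initialised at the start of each attempt. The
readers are wired only to the success counter, through an AND gate that blocks
them except in the fourth round of a probe.

Let $D=\lceil3|S|/\kappa\rceil$, where $S$ is the block. The counters and
comparisons need $O(\log^2N)$ gates, and each line or reader needs $O(1)$. The
number $g$ of gates, and the numbers of memory and setting bits, are therefore
$O(D\log^2N)$.

\subsection{Placing the controller in the graph}

That threshold units can implement logic goes back to \citet{mcculloch1943}. Here
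we must also allow for missing edges and unequal delays. A \emph{relay} has field
$\Lambda(2y-1)$, where $y$ is the state of its predecessor. A setting bit is a
relay that copies itself. AND and NOT gates have fields $\Lambda(2y+2y'-3)$ and
$\Lambda(1-2y)$.

Every connection between two control neurons is made by a path of new relays inside
$S$. To find it, delete the neurons already in use, other than the two endpoints.
Each intermediate layer of a breadth-first search separates the endpoints, so it
has at least $\kappa/2$ elements. Hence there is a path of length at most $D$.

The clock is a directed ring of $L$ relays, with
$(g+15)D\le L\le(g+16)D$. It is obtained by growing a path greedily and closing it
with a short path. When exactly one of its neurons is active, a pulse travels round
the ring, and a round lasts $L$ steps. We tap the ring at four neurons spaced $3D$
apart.

A \emph{latch} with state $z$, input $y$ and pulse inputs $P^+,P^-$ has field
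\[
\Lambda(2y-1)+2\Lambda(2z-1+P^+-P^-).
\]
Without a pulse it holds its state. If $y$ is constant, a pulse on $P^+$ followed
by a pulse on $P^-$ makes $z=y$, and $z$ changes at most once. Each memory bit
consists of two latches. The first copies the output of the circuit on pulses one
and two. The second copies the first on pulses three and four, and feeds the circuit
and the lines. The random bit has field
$\Lambda(2z-1-2P_3)+(\Lambda+\logit\varepsilon)P_4$. It is cleared by the third
pulse and drawn by the fourth.

The spacing $3D$ lets the effect of a pulse reach the next latch before the
following pulse does. The remaining $(g+6)D$ or more steps let the lines, the
readers and the gates settle. During a test, the working neurons of the block are
constant once the lines of $A$ have gone off, so the readers are constant when they
are used.

Suppose that the ring holds one pulse and that the rest of the initial state is
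arbitrary. The relays are flushed within $D$ steps. Within three rounds the
controller therefore follows its program, starting from some memory content. Its
attempts have a fixed duration $\tau=e^{O(\log^2N)}$, and the first complete one
starts by time $2\tau$. A resting controller has all its lines free from time $3N$
on.

A block uses $O(D^2\log^2N)$ control neurons. Summing over the blocks gives
$|K|=O(\Gamma)$, as announced. Every control neuron other than a reader has
$|h|=O(\Lambda)$ in every state.

\subsection{Soft patterns}\label{app:soft}

Let $i$ be a working neuron in a block, and suppose that the setting has
$(A,Z,e)=(A_i,Z_i,e_i)$. During the tests, the active lines of the block always
form a subset of $Z_i\cup\{e_i\}$ or of $A_i\cup\{e_i\}$. No other neuron of the
block is touched. Each probe erases $i$ and then evaluates it for a number
$m_i\in[1,2L]$ of steps that depends only on the wiring. If the data inputs are
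constant and $u_i(\xi)=t$ with $|t|<\Lambda$, the probe ends with $x_i=1$ with
probability
\[
\varphi_i(t)=1-(1-\sigma(t))^{m_i}.
\]
For a working neuron in no block, put $m_i=1$. For $1\le l\le N$ define
\[
c_l=\frac13+\frac{l}{3N},\qquad
J_{il}=\Big\{t:|\varphi_i(t)-c_l|\le\frac1{12N}\Big\}.
\]
Since $0<\varphi_i'\le1$, these intervals have lengths and mutual distances at
least $1/(6N)$. On them $1/(4m_i)\le\sigma(t)\le3/4$, and so $|t|=O(\log N)$.

We use the following theorem of \citet[Section 4]{kks1995}, which strengthens a
result of \citet{odlyzko1988}. \emph{There is a constant $c_0$ such that, with
probability tending to one as $n\to\infty$, $n-c_0$ independent uniform vectors in
$\{\pm1\}^n$ are linearly independent, and their span contains no $\pm1$ vectors
other than themselves and their negatives.}

Put $\rho_i=n_i-c_0$. Call an ordered tuple
$\alpha_i=(\xi_{i1},\dots,\xi_{i\rho_i})$ in $\{0,1\}^{n_i}$ \emph{admissible} if
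its points are affinely independent and their affine hull contains no other point
of the cube. The affine hull of linearly independent vectors contains none of their
negatives. The theorem therefore gives at least $2^{n_i\rho_i-1}$ admissible
tuples.

For every admissible $\alpha_i$ and every $t_i\in\prod_{l\le\rho_i}J_{il}$, fix an
affine function $u_i$ with
\begin{equation}\label{eq:soft}
u_i(\xi_{il})=t_{il}\quad(l\le\rho_i),\qquad
|u_i(\xi)|\ge\Lambda\quad\text{for all other }\xi .
\end{equation}
To obtain it, interpolate the values $t_{il}$. Then add a large multiple of an
affine function that vanishes on $\alpha_i$ and nowhere else on the cube. This
completes the reference networks. They are indexed by the pairs $(\alpha_i,t_i)$,
and they all have the same control and drifting neurons.

\subsection{The integration region}

The fields \ref{eq:working} can be so large that the Fisher information is
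negligible in some directions. We avoid this by moving to other parameters with
the same ideal dynamics. Let $h^0(s)$ be the reference field of a working neuron
$i$. Consider the polyhedron of all $\theta_i$ such that, for every local vector
$s$,
\[
\theta_i\cdot s=h^0(s)\quad\text{if }|h^0(s)|<\Lambda,\qquad
\sgn(h^0(s))\,\theta_i\cdot s\ge\Lambda\quad\text{otherwise}.
\]
It is non-empty. It contains no line, because the local vectors span
$\mathbb R^{d_i}$. Choose one of its vertices and call it
$\theta_i^*(\alpha_i,t_i)$. The constraints that are tight at a vertex have full
rank, so
\begin{equation}\label{eq:span}
\text{the local vectors $s$ with }|\theta_i^*\cdot s|\le\Lambda
\text{ span }\mathbb R^{d_i}.
\end{equation}

Let $\mathcal R_i$ be the union, over all $(\alpha_i,t_i)$, of the open $\ell_1$
balls of radius $e^{-\Lambda}$ centred at $\theta_i^*(\alpha_i,t_i)$. For a control
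or drifting neuron, let $\mathcal R_i$ be the ball of the same radius centred at
its reference parameters. The integration region is the open set
$\mathcal R=\prod_i\mathcal R_i$.

\section{Lower bounds on stationary probabilities}\label{app:stationary}

Fix $\theta\in\mathcal R$ and a reference network from which it arises. In every
state, each firing probability under $\theta$ is within $2e^{-\Lambda}$ of its
ideal value.

Prescribe a setting for each controller. Call a state \emph{prepared} if the
setting bits have the prescribed values and each ring has a single active neuron,
at its first tap.

\begin{lemma}\label{lem:transfer}
Let $E$ be a set of states and $\mathcal T$ a set of times in $[0,5^N]$. Suppose
that, from every prepared state, the ideal dynamics visits $E$ at some time in
$\mathcal T$ with probability at least $\gamma\ge3^{-N}$. Then
$\nu_\theta(E)\ge2^{-|K|-2}\gamma/|\mathcal T|$.
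\end{lemma}

\begin{proof}
Let $m$ be the total number of ring and setting neurons. At the reference
parameters, the logistic dynamics permutes these $m$ bits and flips each
independently with probability $\sigma(-\Lambda)$. This kernel is doubly
stochastic, so its stationary law is uniform.

Under $\theta$, each transition probability of these bits changes by a factor of
at most $\exp(me^{-\Lambda})$ in either direction, whatever the states of the other
neurons. The same holds for the kernel obtained by averaging over the other neurons
with their conditional stationary law. The marginal of $\nu_\theta$ is stationary
for that kernel. By the Markov chain tree theorem \citep[see][]{anantharam1989},
each stationary probability of a positive kernel on $2^m$ states is proportional to
a fixed sum of products of $2^m-1$ of its entries. The marginal is therefore within
a factor $\exp(2^{m+1}me^{-\Lambda})\le2$ of uniform. Hence the prepared states have
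total probability at least $2^{-|K|-1}$.

The true and the ideal dynamics can be coupled up to time $5^N$ with failure
probability at most $2N5^Ne^{-3N}\le\gamma/2$. The stationary chain thus visits $E$
during $\mathcal T$ with probability at least $2^{-|K|-2}\gamma$. That probability
is at most $|\mathcal T|\,\nu_\theta(E)$.
\end{proof}

\begin{lemma}\label{lem:shuffle}
Let $U$ be a set of neurons outside $K$. Suppose that, in the ideal dynamics, the
pools of lines serving the working neurons of $U$ are free for $W$ consecutive
steps. Then, whatever the earlier history, the resulting state of $U$ equals any
given pattern with probability at least $2^{-|U|-1}$.
\end{lemma}

\begin{proof}
Restrict $\omega$ to these pools. Its values are independent and identically
distributed, and for the calculation we extend them indefinitely into the past.
Read the sequence backwards, and let $U'$ be the set of working neurons of $U$ that
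have not yet been touched.

A step touches $U'$ with probability at most $2|U'|p^q$. With probability at least
$|U'|p^q(1-N^{-2})$, the set $\omega$ is exactly the set $A_j$ or $Z_j$ that gives
some $j\in U'$ its desired value. Such a step touches no other neuron, and $j$ holds
that value until the end. At each reduction of $U'$, this favourable event thus has
conditional probability at least $(1-N^{-2})/2$.

The probability that some neuron is not touched within $W$ steps is at most
$Ne^{-N^2}$. Each drifting neuron independently ends in its desired state with
probability at least $(1-e^{-N^2})/2$. Combining these estimates proves the lemma.
\end{proof}

For a working neuron $i$ and $l\le\rho_i$, let $E_{il}$ be the set of states in
which $\beta_i=0$ and the data inputs of $i$ equal $\xi_{il}$.

\begin{lemma}\label{lem:stationary}
The following bounds hold uniformly for $\theta\in\mathcal R$.
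\begin{enumerate}
\item[(i)] Every pattern of the neurons outside $K$ has stationary probability at
least $e^{-O(N)}$.
\item[(ii)] Every state has stationary probability at least $e^{-O(N\Gamma)}$.
\item[(iii)] $\nu_\theta(E_{il})\ge2^{-f_i}e^{-O(\Gamma)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Parts (i) and (ii).} Fix a pattern outside $K$. Let every controller rest,
and set each reader's threshold to the number of its assigned neurons that are
active in this pattern. Let $E$ be the event that the pattern is present, that no
line is active, and that the readers receive these thresholds. By Lemma
\ref{lem:shuffle}, the ideal dynamics is in $E$ at time $3N+W$ with probability at
least $2^{-N-2}$. Lemma \ref{lem:transfer} gives $\nu_\theta(E)\ge e^{-O(N)}$,
which proves (i).

On $E$, every control neuron, including the readers, has $|h|=O(\Lambda)$. Every
other neuron keeps its state with probability at least $1/2$. One more step of the
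true dynamics therefore preserves the pattern and produces any given state of $K$
with probability at least $e^{-O(N\Gamma)}$. This proves (ii).

\emph{Part (iii) when $i$ is in no block.} Here $f_i=n_i$. Let every controller
rest. At time $3N+W$, the data inputs equal $\xi_{il}$ and $x_i=0$ with probability
at least $2^{-n_i-2}$. Independently, the current set of active lines is
$A_i\cup\{e_i\}$ with probability at least $p^{q+1}/2=e^{-O(\log^2N)}$. Lemma
\ref{lem:transfer} gives the claim.

\emph{Part (iii) when $i$ is in a block.} Let all other controllers rest. Fix a
pattern $x^*$ outside $K$ in which $x_i^*=0$ and the data inputs of $i$ equal
$\xi_{il}$. Give the controller of the block the setting $(A,Z,e)=(A_i,Z_i,e_i)$,
and let it pass a test when the success frequency is within $1/(6N)$ of $c_l$. The
threshold of the reader of $i$ is the number of its assigned neurons that are active
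in $x^*$. The other readers of the block have threshold $N$, so they never fire.

Call the block \emph{correct} if those data inputs of $i$ that lie in the block
agree with $\xi_{il}$. This property cannot change during the tests, or during an
attempt that starts with the flag up. Call it an \emph{accident} when free lines
touch a working neuron or a drifting neuron flips. Accidents have probability at
most $2Np^q$ per step and are independent of the firing noise of $i$. The tests of
one attempt last $O(N^6)$ steps in total. We need two estimates for the ideal
dynamics.

First, suppose that the block is incorrect when the tests begin. Condition on the
history up to the start of any one test. Except with probability $O(N^7p^q)$, there
is no accident from its first evaluation to its end. The data inputs of $i$ are then
constant and differ from $\xi_{il}$. If the threshold of the reader equals the
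number of its other active assigned neurons, the probes succeed independently. Their
success probability is $0$, $1$, or within $1/(12N)$ of some $c_{l'}$ with
$l'\ne l$. If the threshold has any other value, the probes all succeed or all fail.

In each case the success probability is at distance at least $1/(12N)$ from the
acceptance interval. By Hoeffding's inequality, the test is passed with conditional
probability at most $2e^{-N^2/72}+O(N^7p^q)\le1/N$. An incorrect block therefore
passes all $N$ tests with probability at most $N^{-N}$.

Second, suppose that an attempt starts with the flag down. Apply Lemma
\ref{lem:shuffle} to the last $W$ steps of the shuffle in which all lines are free.
They produce $x^*$ with probability at least $2^{-N-1}$. Given this, with probability
$1-o(1)$ there is no accident before the tests end, and by Hoeffding's inequality
all tests are passed. The attempt thus ends with the flag up and the block correct
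with probability at least $\delta=2^{-N-2}$.

Number the complete attempts from zero. Let $a_n$ be the probability that attempt
$n$ starts with the flag down. Let $b_n$ be the probability that it starts with the
flag up and the block incorrect. The two estimates give
\[
a_{n+1}\le(1-\delta)a_n+\varepsilon,\qquad
b_{n+1}\le(1-\varepsilon)b_n+N^{-N}.
\]
For $n=4^N=1/\varepsilon$ it follows that
\[
a_n+b_n\le e^{-\delta n}+\varepsilon/\delta+e^{-1}+(4/N)^N<\tfrac12 .
\]
So attempt $n$ starts with the flag up and the block correct with probability at
least $1/2$.

In that case the block stays correct throughout the attempt. Apply Lemma
\ref{lem:shuffle} to the $f_i$ data inputs outside the block, over the $W$ steps
before the first evaluation of this attempt. With conditional probability at least
$2^{-f_i-1}$ they too agree with $\xi_{il}$, and the state at that evaluation lies in
$E_{il}$. Attempt $n$ lies in the time window $[n\tau,(n+3)\tau]$, whatever the
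prepared state. Lemma \ref{lem:transfer} with $\gamma=2^{-f_i-2}$ completes the
proof, because $\log\tau=O(\Gamma)$.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:volume}

Writing $|\mathcal R_i|$ for Lebesgue measure, we have
\begin{equation}\label{eq:sum}
C(G)\ge\sum_iV_i,\qquad
V_i=\log|\mathcal R_i|+\frac12\inf_{\theta\in\mathcal R}\log\det F_i(\theta).
\end{equation}
The determinants $\det X_{\mathcal B}$ in equation \ref{eq:CB} are non-zero
integers, and $\sigma'(h)\ge e^{-|h|}/4$. For any basis $\mathcal B$ of local
vectors, which may depend on $\theta$, we therefore have
\begin{equation}\label{eq:basis}
\det F_i(\theta)\ge
\prod_{s\in\mathcal B}\tfrac14\,\nu_\theta(s)\,e^{-|\theta_i\cdot s|}.
\end{equation}

\paragraph{The determinant of a working neuron.}
At most $2^{|K|+1}$ local vectors occur in $E_{il}$. By Lemma
\ref{lem:stationary}(iii), one of them has probability at least
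$2^{-f_i}e^{-O(\Gamma)}$. Its field is $O(\log N)$. The $\rho_i$ vectors chosen in
this way are linearly independent, because their components $(1,\xi_{il})$ are.

By \ref{eq:span}, we can complete them to a basis with $d_i-\rho_i=O(\Gamma)$ local
vectors whose fields are at most $\Lambda+1$ in absolute value. By Lemma
\ref{lem:stationary}(ii), each of these has probability at least $e^{-O(N\Gamma)}$.
Equation \ref{eq:basis} gives
\begin{equation}\label{eq:det}
\det F_i\ge2^{-f_i\rho_i}e^{-O(N\Gamma^2)}.
\end{equation}

\paragraph{The measure of its region.}
Fix $x_i=0$ and values of the control inputs for which $\beta_i=0$. Let $s(\xi)$ be
the resulting local vector when the data inputs are $\xi$. Let
$\mathcal R_i(\alpha_i)$ be the union of the balls that belong to one tuple
$\alpha_i$. On this set, $\theta_i\cdot s(\xi_{il})$ is within $e^{-\Lambda}$ of
$J_{il}$, and $|\theta_i\cdot s(\xi)|>\Lambda-1$ for every $\xi$ outside the tuple.
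Thus $\theta_i$ determines $\alpha_i$, and the sets $\mathcal R_i(\alpha_i)$ are
disjoint.

Complete the rows $s(\xi_{i1}),\dots,s(\xi_{i\rho_i})$ by coordinate vectors to an
invertible matrix $X$ of zeros and ones. Then $1\le|\det X|\le d_i!$, and the entries
of $X^{-1}$ are at most $(d_i-1)!$ in absolute value. The first $\rho_i$ coordinates
of $X\theta_i^*(\alpha_i,t_i)$ equal $t_i$. For every $t_i\in\prod_lJ_{il}$, the
section of the open set $X\mathcal R_i(\alpha_i)$ over $t_i$ therefore contains a cube
of dimension $d_i-\rho_i$ and side $e^{-\Lambda}/(d_i+1)!$. Fubini's theorem gives
\[
|\mathcal R_i(\alpha_i)|\ge\frac{(6N)^{-\rho_i}}{d_i!}
\left(\frac{e^{-\Lambda}}{(d_i+1)!}\right)^{d_i-\rho_i}
\ge e^{-O(N\Gamma\log N)}.
\]
There are at least $2^{n_i\rho_i-1}$ admissible tuples. Together with equation
\ref{eq:det}, this yields
\begin{equation}\label{eq:Vworking}
V_i\ge\rho_i\Big(n_i-\frac{f_i}{2}\Big)\log2-O(N\Gamma^2)
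\ge\frac{\log2}{2}\,k_i(k_i+r_i')-O(N\Gamma^2).
\end{equation}

\paragraph{Control neurons.}
The ball $\mathcal R_i$ has measure $(2e^{-\Lambda})^{d_i}/d_i!=e^{-O(Nd_i)}$. Use
the basis of local vectors with at most one active neuron. The absolute values of
their fields sum to $O(N\Lambda)$. This also holds for a reader, whose bias is
$-\Lambda$ and whose weights have total absolute value $O(N\Lambda)$. Equation
\ref{eq:basis} and Lemma \ref{lem:stationary}(ii) give $V_i\ge-O(N^2\Gamma)$. As
$|K|=O(\Gamma)$, the control neurons together contribute at least $-O(N^2\Gamma^2)$.

\paragraph{Drifting neurons.}
The ball again has measure $e^{-O(Nd_i)}$, and all fields are $O(\log^2N)$. Take the
patterns of $(\{i\}\cup\partial i)\setminus K$ with at most one active neuron. Extend
each by the most probable values of the control inputs. By Lemma
\ref{lem:stationary}(i), this gives linearly independent local vectors of
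probability at least $e^{-O(N)}$. At most $|K|$ further local vectors complete them
to a basis, and Lemma \ref{lem:stationary}(ii) applies to those. Hence
$V_i\ge-O(Nk_i+N\Gamma^2)$.

\medskip
It remains to insert these bounds and \ref{eq:Vworking} into equation \ref{eq:sum}.
The terms $k_i(k_i+r_i')$ of the control and drifting neurons are missing from the
resulting sum. They add up to $O(N^2\Gamma+N\sum_{i:k_i<\kappa}k_i)$, which is within
the stated error. This proves Proposition \ref{prop:lower}, and with it Theorem
\ref{thm:main}.\qed

\end{document}
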